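\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[sc]{mathpazo}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cL}{\mathcal L}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{center}
{\LARGE\bfseries Bracketing Corpus-Sampling Disagreement\\[0.2em]
with the Learning Curve\par}
\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Suppose the best achievable excess loss falls as $n^{-\beta}$ with corpus
size $n$, where $0<\beta<1$. How fast can the disagreement between
predictors fitted to two independent corpora fall? We determine the exact
range of exponents for Bayes-optimal predictors. The prior is arbitrary,
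so it may be a deep network of any architecture. We require only that
token probabilities are bounded below and that the rate $n^{-\beta}$ is
attainable on every population. Averaged over a doubling of $n$,
disagreement lies between $n^{-(1+\beta)/2-o(1)}$ and $O(n^{-\beta})$,
and every exponent in this range occurs. A loss that falls more slowly
than $1/n$ therefore forces disagreement to do the same. For log-concave
populations, including Dirichlet $n$-gram models and softmax layers over
fixed features, we prove a bound for every learning algorithm.
Disagreement of order $k^{1-\beta}/n$ is necessary and attainable for a
learner that uses $n$ sources to match the optimal loss for $k\le n$
sources. The constants in this bound do not depend on the vocabulary or
the number of parameters. The result determines, up to constants, how
much text is needed to meet joint targets for accuracy and
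reproducibility.
\end{abstract}

\section{Introduction and Related Work}

Two predictors fitted to independent corpora from one population give
different outputs. \citet{krishna} measured this disagreement in masked
text reconstruction. Quadrupling the corpus removed only 5--40\% of it
for a smoothed count predictor, but 73--82\% for small neural models.
That paper explains the first figure with formulas specific to count
tables, and it proposes using such forecasts to decide how much text to
collect. It leaves open whether slow decay belongs to one smoothing rule
or is a price that accurate predictors must pay.

We approach this question through the learning curve. Our starting point
is the factor $N/(N+\alpha)^2$ in Krishna's multinomial law for a row
with $N$ observations. Under the prior for which additive smoothing is
optimal, the excess loss of that row is proportional to $1/(N+\alpha)$.
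Krishna's factor is minus the derivative of this loss with respect to
$\log N$. For one row, disagreement is thus exactly twice the rate at
which loss falls with log corpus size. Learning curves are routinely
measured for language models \citep{kaplan}, so it is useful to know how
much of this identity survives beyond count tables.

The upper bound survives unchanged. The lower bound is harder because a
smooth learning curve can be a sum of sharp steps. If each skill is
acquired at nearly the same size in every corpus, two predictors agree
both before and after acquiring it. The loss then keeps falling while
disagreement stays small. A lower bound must therefore limit how abruptly
anything about the population can be learned.

\paragraph{Contributions.}
\textbf{(1)} We prove a lower bound on the disagreement of the Bayes
predictor that needs no convexity, smoothness, or dimension assumption on
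the prior (Theorem~\ref{thm:lower}). Under a scaling law it is, up to
subpolynomial factors, the geometric mean of the excess loss and $1/n$.
We call it the square-root law.

\textbf{(2)} We show that the square-root law is sharp. For loss exponent
$\beta$, the possible disagreement exponents form exactly the interval
$[\beta,(1+\beta)/2]$ (Theorem~\ref{thm:range}).

\textbf{(3)} For log-concave populations, we show that the learning curve
determines the disagreement of the Bayes predictor up to constants. It
also bounds the disagreement of every other learner, including a trained
Transformer (Theorem~\ref{thm:convex}). Under a power law this gives the
optimal trade-off between accuracy and reproducibility
(Corollary~\ref{cor:size}).

\paragraph{Related work.}
\citet{eaton} bound disagreement from above by the loss gained from
doubling model size, and \citet{ravanbakhsh} measure power laws for the
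spread of language-model ensembles. Our upper bound in corpus size is a
short application of the decomposition used by \citet{hoeffding} and
\citet{efronstein}. Our contribution is in the lower bounds and their
sharpness. The closest earlier lower bounds are the bias--variance
inequalities of \citet{low} and \citet{derumigny}. They bound worst-case
variance given worst-case bias, and are evaluated model by model. Our
bounds are expressed through the learning curve, so one inequality covers
all models in the class and all bounded targets.

The proof of the square-root law uses sample amplification, in which
draws from a learned distribution are hidden among real observations.
This construction and its $\chi^2$ analysis are due to
\citet{axelrod20,axelrod24}. We use a higher-moment version to limit the
sharpness of learning transitions. The conclusion is analogous to the
bound of \citet{chayes} on transitions in disordered systems. Our extremal
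populations are built from parity tasks, as in \citet{michaud}, and are
analyzed with standard information-density bounds from channel coding
\citep{ppv}. The log-concave result combines the inequality of
\citet{bl} with the Cram\'er--Rao inequality. For observations in
Gaussian noise, closely related steps appear in work on stochastic
localization \citep{cheneldan,klartag}.

\section{Predictors and Learning Curves}

A population $\theta$ is drawn from a prior. Given $\theta$, the sources
$X_1,X_2,\ldots$ are iid with law $p_\theta$. A source may be a whole
document, and corpus size counts sources. Write $X^n=(X_1,\ldots,X_n)$.
All spaces are standard Borel, and logarithms are natural.

The target $F(\theta)$ lies in a separable Hilbert space and satisfies
$\|F\|\le1$. In text prediction, we fix a distribution $\mu$ of masked
inputs $c$ and a vocabulary of size $K$. Then
$F(\theta)\in L^2(\mu;\R^K)$ gives the true conditional distribution of
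the hidden token at each input.

A learner of size $n$ is a square-integrable function $g$ of $n$ sources.
Its mean output is $\bar g(\theta)=\E[g\mid\theta]$. For corpora A and B
drawn independently from the same population, define
\begin{equation}
 \cL(g)=\E\|g-F\|^2,\qquad
 D(g)=\E\|g(A)-g(B)\|^2=2\E\|g-\bar g\|^2 .
\label{eq:def}
\end{equation}
Here $\cL$ is the squared prediction error in excess of its irreducible
part, and $D$ is the disagreement of \citet{krishna} averaged over the
prior. We have $\cL(g)=\E\|\bar g-F\|^2+D(g)/2$.

\paragraph{The learning curve.}
The optimal learner is the Bayes predictor $f_n=\E[F\mid X^n]$. Set
$R_n=\cL(f_n)$ and $D_n=D(f_n)$. Since $f_n$ is a martingale,
\begin{equation}
 R_k-R_n=\E\|f_n-f_k\|^2\qquad(k\le n).
\label{eq:mart}
\end{equation}
Bounds on $D_n$ extend to nearly optimal learners. If $\cL(g)=R_n+\eta$,
then $\E\|g-f_n\|^2=\eta$, so
$|\sqrt{D(g)}-\sqrt{D_n}|\le\sqrt{2\eta}$.

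For any square-integrable feature $h(\theta)$ of the population, write
\[
 \rho_k(h)=\E\|h-\E[h\mid X^k]\|^2 .
\]
Thus $R_k=\rho_k(F)$. The map $\sqrt{\rho_k}$ is a seminorm, and
$\rho_k(h)\le\E\|h\|^2$.

\section{Disagreement Laws for Arbitrary Priors}

Appendix~\ref{app:general} proves the statements in this section.

\subsection{The slope gives an upper bound}

\begin{proposition}[Slope bound]
\label{prop:upper}
For every prior and all $0\le k<n$,
\[
 D_n\le\frac{2n}{n-k}(R_k-R_n).
\]
\end{proposition}

Smoothed counts nearly attain this bound. Let each source be one context
$b$, drawn with fixed frequency $\mu_b$, and one token $a$ drawn from the
row of $b$. Give the rows independent $\operatorname{Dirichlet}(\alpha p)$
priors, where $p$ is a unigram. The Bayes predictor is then the smoothed
row $(N(b,a)+\alpha p_a)/(N(b,+)+\alpha)$ used by Krishna. With
$s_n=n(R_{n-1}-R_n)$, every vocabulary and every frequency profile
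satisfy
\begin{equation}
 \frac{2\alpha}{\alpha+1}\,s_n\le D_n\le2s_n .
\label{eq:rows}
\end{equation}

\subsection{Synthetic sources give a lower bound}

Our main inequality compares disagreement with the loss gained over a
short window of corpus sizes. The length of the window depends only on how
well the source distribution can be estimated. Write
$\chi^2(q\|p)=\int(dq/dp-1)^2\,dp$.

\begin{theorem}[Square-root law]
\label{thm:lower}
Let $n\ge8$, $B\ge1$, and $\xi>0$. Suppose a distribution $\widehat p$
computed from $\lfloor n/2\rfloor$ sources satisfies
\begin{equation}
 \Pr\{\widehat p\le Bp_\theta\ \text{ and }\
 \chi^2(\widehat p\|p_\theta)\le\xi\}\ge1-n^{-2}.
\label{eq:good}
\end{equation}
Then
\[
 D_n\ge\frac{R_{n-j}-R_n}{18}-\frac{10}{n^2}
 \qquad\text{for every integer }\
 1\le j\le\frac12\min\left\{\sqrt{\frac n{\xi\log n}},\
 \frac n{B\log n}\right\}.
\]
\end{theorem}

The proof replaces at least $j$ real sources by draws from $\widehat p$.
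Given the population, the altered corpus has nearly the law of a real
one. If disagreement is small, the predictor must give almost the same
output on both. That output can then be reproduced from $n-j$ real
sources, and \eqref{eq:mart} shows that the last $j$ sources contributed
little.

\subsection{What a gap between the bounds means}

Disagreement can lie far below the gain in loss only if some feature of
the population is learned abruptly.

\begin{proposition}[Abrupt features]
\label{prop:abrupt}
Let $k<n$ and $\Delta=R_k-R_n$. If $D_k+D_n\le\varepsilon\Delta$, then
$h=\bar f_n-\bar f_k$ satisfies
\[
 \E\|h\|^2\le\Delta,\qquad
 \rho_k(h)\ge(1-2\varepsilon)\Delta,\qquad
 \rho_n(h)\le\varepsilon\Delta .
\]
\end{proposition}

For small $\varepsilon$, this feature accounts for almost all of the gain
between the two sizes. It is nearly unpredictable from $k$ sources and
nearly determined by $n$.

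\section{Corpus-Size Response}

We now specialize to token prediction. In a \emph{token model}, a source
is a pair $(c,y)$. The context $c$ has the fixed law $\mu$ on an arbitrary
space, and the token $y\in\{1,\ldots,K\}$ has law $F(\theta)(c)$. All
token probabilities are at least some $p_0>0$. The prior is unrestricted.
For example, $F(\theta)$ may be a random neural network with bounded
output logits.

A token model \emph{follows a scaling law with exponent}
$\beta\in(0,1)$ if two conditions hold:
\begin{itemize}
\item[(i)] $n^\beta R_n$ converges to a finite positive limit;
\item[(ii)] some learners $g_n$ satisfy
$\sup_\theta\E[\|g_n-F\|^2\mid\theta]\le n^{-\beta+o(1)}$.
\end{itemize}
Condition (ii) excludes priors whose average curve is a power law only
because they mix easy populations with rare hard ones. Define the mean
disagreement over one doubling by
\[
 \overline D_N=\frac1N\sum_{n=N+1}^{2N}D_n .
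\]

\begin{theorem}[Exact range of exponents]
\label{thm:range}
Fix $\beta\in(0,1)$.
\begin{itemize}
\item[(a)] Every token model that follows a scaling law with exponent
$\beta$ satisfies
\[
 D_n\le(2\beta+o(1))R_n,\qquad
 \overline D_N\ge N^{-(1+\beta)/2-o(1)}.
\]
\item[(b)] For each $\delta\in[\beta,(1+\beta)/2]$, some such model with
$K=2$ and $p_0=1/4$ has $\overline D_N=N^{-\delta+o(1)}$.
\end{itemize}
\end{theorem}

Appendix~\ref{app:range} gives the proof. Since $(1+\beta)/2<1$, optimal
prediction under a scaling law is incompatible with $1/n$ decay of
disagreement. No choice of prior avoids this.

The lower bound must be averaged over sizes. Our construction includes a
model whose disagreement is smaller than every power of $n$ outside
narrow windows. If the increments are also regular, in the sense that
$R_{n-1}-R_n\ge cn^{-\beta-1}$ for some $c>0$, the same proof gives the
lower bound at every size.

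\section{Comparison with Arbitrary Learners}

A learner might give up some accuracy in exchange for reproducibility.
For arbitrary priors this can be very effective.
Appendix~\ref{app:range} gives a learner with loss $O(R_n)$ and
superpolynomially small disagreement, which ignores the skills near their
thresholds. Log-concavity rules this out.

\subsection{Log-concave populations}

Let $\theta\in\R^d$ have prior density $e^{-U}$, where $U$ is $C^2$ and
$M(\theta)=\nabla^2U(\theta)\succ0$. Let sources have positive densities
$p_\theta(x)$. Assume that $\log p_\theta(x)$ is $C^2$ in $\theta$, with
both derivatives bounded uniformly in $x$ on compact sets of $\theta$.
This boundedness is automatic for texts of bounded length. Put
\[
 A(\theta,x)=-\nabla^2_\theta\log p_\theta(x),\qquad
 J(\theta)=\E[A(\theta,X_1)\mid\theta].
\]
We call the model \emph{log-concave with dispersion $\kappa$} if
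$A\succeq0$ and, for every $\theta$,
\begin{equation}
 \E[(A-J)M^{-1}(A-J)\mid\theta]\preceq\kappa J .
\label{eq:kappa}
\end{equation}
The constant $\kappa$ measures how much information varies between
sources, relative to the curvature of the prior. Table~\ref{tab:kappa}
gives examples, including documents with dependent tokens.

\begin{table}[ht]
\centering\small
\caption{Log-concave populations, verified in Appendix~\ref{app:convex}.
None of the bounds depends on the vocabulary, the number of contexts, or
the feature dimension.}
\label{tab:kappa}
\vspace{0.4em}
\begin{tabular}{@{}llc@{}}
\toprule
Source & Prior & Valid $\kappa$\\
\midrule
One context and one token & Dirichlet$(\alpha p)$ rows & $1/\alpha$\\
$\ell$ tokens from a Markov chain of any order
 & Dirichlet$(\alpha p)$ rows & $\ell/\alpha$\\
$\ell$ tokens from a softmax over features of norm $\le1$
 & $N(0,\sigma^2I)$ weights & $\sigma^2\ell/2$\\
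\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[A bound for every learner]
\label{thm:convex}
In a log-concave model with dispersion $\kappa$, every learner $g$ of
size $n$ and every $k\ge1$ satisfy
\begin{equation}
 \sqrt{R_k}\le\sqrt{\cL(g)}+\sqrt{\frac{(1+\kappa)n}{2k}\,D(g)} .
\label{eq:tradeoff}
\end{equation}
For even $n$, the Bayes predictor satisfies
\begin{equation}
 \frac{R_{n/2}-R_n}{3+2\kappa}\le D_n\le4(R_{n/2}-R_n).
\label{eq:twosided}
\end{equation}
\end{theorem}

The assumptions concern the population only. The learner may be
nonconvex, misspecified, or randomized with a seed shared between A and
B. Moreover, it is enough for log-concavity to hold given side
information, such as the hidden layers of a network with a Gaussian
output layer. In that case \eqref{eq:tradeoff} holds with $R_k$ replaced
by the Bayes risk when the side information is known.

\subsection{How much text is needed?}

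Let $D_n^*(\varepsilon)$ be the infimum of $D(g)$ over all learners of
size $n$ with $\cL(g)\le\varepsilon$.

\begin{corollary}[Optimal trade-off]
\label{cor:size}
Suppose a log-concave model has $c_1k^{-\beta}\le R_k\le c_2k^{-\beta}$
for $1\le k\le n$. Put $\Lambda=(4c_2/c_1)^{1/\beta}$. For
$\Lambda\le k\le n$,
\[
 \frac1{(1+\kappa)\Lambda}\cdot\frac{kR_k}n
 \le D_n^*(R_k)\le2\cdot\frac{kR_k}n .
\]
The upper bound is achieved by averaging $f_k$ over all subsets of $k$
sources.
\end{corollary}

Within the range of the power law, excess loss of order $\varepsilon$ and
disagreement of order $D\le\varepsilon$ therefore require, and are
achieved with,
\[
 n\asymp\varepsilon^{-1/\beta}\cdot\frac\varepsilon D
\]
sources. The first factor pays for accuracy and the second for
reproducibility.

\section{Discussion and Limitations}

Slow decay of disagreement does not depend on a particular smoothing
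rule. Under a scaling law, every optimal predictor has it. In log-concave
populations, so does every learner whose loss is within a constant factor
of optimal.

The results also offer a reading of the faster decay that
\citet{krishna} found for small neural models. Suppose $D(g_n)\le C/n$ in
a log-concave population. Then \eqref{eq:tradeoff} gives
$\cL(g_n)\ge R_k/4$ for any $k$ with $kR_k\ge2(1+\kappa)C$, however large
$n$ is. Sustained $1/n$ decay thus implies a floor on excess loss. Those
experiments cover only a fourfold range of sizes, so they do not test
this reading.

\paragraph{Further applications.}
Power-law curves arise both from many rare contexts \citep{hutter} and
from discrete skills acquired one after another \citep{michaud}. The loss
alone does not show how sharply the components are learned, since all
models in our construction for Theorem~\ref{thm:range}(b) have
$R_n\sim n^{-\beta}/8$. By Proposition~\ref{prop:abrupt}, comparing
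disagreement with the slope can certify abrupt learning without
identifying the skills.

\paragraph{Limitations.}
All bounds average over a prior and use squared error on a fixed
evaluation distribution. The square-root law concerns Bayes predictors
and learners sufficiently close to them. We do not show that networks
trained by gradient descent are this close. Its token-model form uses a
positive probability floor and is sharp in the exponent only. The bound
for all learners needs log-concavity, and $\kappa$ can grow with document
length. We report no experiments.

\section*{AI Use Statement}
This paper, including its proofs, was written by the AI system Claude.

\begin{thebibliography}{99}\small
\bibitem[Axelrod et~al.(2020)]{axelrod20}
B.~Axelrod, S.~Garg, V.~Sharan, and G.~Valiant. Sample amplification:
Increasing dataset size even when learning is impossible. \emph{ICML}, 2020.
\bibitem[Axelrod et~al.(2024)]{axelrod24}
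B.~Axelrod, S.~Garg, Y.~Han, V.~Sharan, and G.~Valiant. On the statistical
complexity of sample amplification. \emph{Ann. Statist.}, 52, 2024.
\bibitem[Brascamp and Lieb(1976)]{bl}
H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and
Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22, 1976.
\bibitem[Chayes et~al.(1986)]{chayes}
J.~T. Chayes, L.~Chayes, D.~S. Fisher, and T.~Spencer. Finite-size scaling
and correlation lengths for disordered systems. \emph{Phys. Rev. Lett.},
57, 1986.
\bibitem[Chen and Eldan(2022)]{cheneldan}
Y.~Chen and R.~Eldan. Localization schemes: A framework for proving mixing
bounds for Markov chains. \emph{FOCS}, 2022.
\bibitem[Derumigny and Schmidt-Hieber(2023)]{derumigny}
A.~Derumigny and J.~Schmidt-Hieber. On lower bounds for the bias-variance
trade-off. \emph{Ann. Statist.}, 51, 2023.
\bibitem[Eaton et~al.(2026)]{eaton}
E.~Eaton, S.~Goel, M.~Hussing, M.~Kearns, A.~Roth, S.~B. Sengupta, and
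J.~Sorrell. Model agreement via anchoring. arXiv:2602.23360, 2026.
\bibitem[Efron and Stein(1981)]{efronstein}
B.~Efron and C.~Stein. The jackknife estimate of variance.
\emph{Ann. Statist.}, 9, 1981.
\bibitem[Hoeffding(1948)]{hoeffding}
W.~Hoeffding. A class of statistics with asymptotically normal
distribution. \emph{Ann. Math. Statist.}, 19, 1948.
\bibitem[Hutter(2021)]{hutter}
M.~Hutter. Learning curve theory. arXiv:2102.04074, 2021.
\bibitem[Kaas and Buhrman(1980)]{kaas}
R.~Kaas and J.~M. Buhrman. Mean, median and mode in binomial
distributions. \emph{Statistica Neerlandica}, 34, 1980.
\bibitem[Kaplan et~al.(2020)]{kaplan}
J.~Kaplan et~al. Scaling laws for neural language models.
arXiv:2001.08361, 2020.
\bibitem[Klartag and Putterman(2023)]{klartag}
B.~Klartag and E.~Putterman. Spectral monotonicity under Gaussian
convolution. \emph{Ann. Fac. Sci. Toulouse Math.}, 32, 2023.
\bibitem[Krishna(2026)]{krishna}
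H.~Krishna. Forecasting corpus-sampling disagreement in masked text
reconstruction. arXiv:2610.12987, 2026.
\bibitem[Low(1995)]{low}
M.~G. Low. Bias-variance tradeoffs in functional estimation problems.
\emph{Ann. Statist.}, 23, 1995.
\bibitem[Michaud et~al.(2023)]{michaud}
E.~J. Michaud, Z.~Liu, U.~Girit, and M.~Tegmark. The quantization model of
neural scaling. \emph{NeurIPS}, 2023.
\bibitem[Nemirovsky and Yudin(1983)]{ny}
A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method
Efficiency in Optimization}. Wiley, 1983.
\bibitem[Polyanskiy et~al.(2010)]{ppv}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u. Channel coding rate in the
finite blocklength regime. \emph{IEEE Trans. Inform. Theory}, 56, 2010.
\bibitem[Ravanbakhsh et~al.(2026)]{ravanbakhsh}
S.~Ravanbakhsh, D.~Nitchi, and K.~Ngo. Scaling laws of ensemble
uncertainty in language models. arXiv:2611.32801, 2026.
\end{thebibliography}

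\clearpage
\appendix
\begin{center}{\LARGE\bfseries Appendix}\end{center}

\section{Proofs for Arbitrary Priors}
\label{app:general}

Throughout, $V_n=D_n/2=\E\|f_n-\bar f_n\|^2$. We use a version of $f_n$
with $\|f_n\|\le1$ on every corpus.

\paragraph{Slope bound.}
Given $\theta$, the sources are independent, so $f_n$ has an orthogonal
Hoeffding decomposition $f_n-\bar f_n=\sum_{T\ne\emptyset}\phi_T$. Here
$T\subseteq\{1,\ldots,n\}$, and the conditional expectation given
$(\theta,X_S)$ keeps exactly the terms with $T\subseteq S$. For $|S|=k$,
the predictor $f_k(X_S)$ is a function of $X_S$. Exchangeability and
\eqref{eq:mart} give
\[
 R_k-R_n=\E\|f_n-f_k(X_S)\|^2
 \ge\E\|f_n-\E[f_n\mid\theta,X_S]\|^2
 =\sum_{T\not\subseteq S}\E\|\phi_T\|^2 .
\]
A uniformly random $S$ contains a given nonempty $T$ with probability at
most $k/n$. Averaging over $S$ gives $R_k-R_n\ge(1-k/n)V_n$, which is
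Proposition~\ref{prop:upper}.

\paragraph{Smoothed rows.}
For $\pi\sim\operatorname{Dirichlet}(\alpha p)$, put
$\gamma=\E(1-\|\pi\|^2)$. The Dirichlet second moments give
$\E\|\pi-p\|^2=\gamma/\alpha$. Given a row total $N$, the smoothed row has
average variance $\gamma N/(N+\alpha)^2$ and average squared bias
$\gamma\alpha/(N+\alpha)^2$. Its loss is therefore $\gamma/(N+\alpha)$.
Let $N_b\sim\operatorname{Bin}(n,\mu_b)$. Deleting one of the $n$ sources
at random lowers $N_b$ by one with probability $N_b/n$. This and the law
of total variance give
\[
 s_n=\gamma\sum_b\mu_b\,\E\frac{N_b}{(N_b+\alpha-1)(N_b+\alpha)},\qquad
 V_n\ge\gamma\sum_b\mu_b\,\E\frac{N_b}{(N_b+\alpha)^2},
\]
where terms with $N_b=0$ are zero. For $N_b\ge1$, the second fraction is
at least $\alpha/(\alpha+1)$ times the first. Together with
Proposition~\ref{prop:upper} at $k=n-1$, this proves \eqref{eq:rows}.

\paragraph{Square-root law: the altered corpus.}
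Put $a=\lfloor n/2\rfloor$, $b=n-a$, $\epsilon=j/b$, and $r=\log n>2$.
Since $b\ge n/2$, the conditions on $j$ give
\begin{equation}
 r\epsilon B\le1,\qquad br\epsilon^2\xi\le\tfrac12 .
\label{eq:params}
\end{equation}
Compute $\widehat p$ from $X^a$. Mark each of the last $b$ positions
independently with probability $\epsilon$, and condition on at least $j$
marks. A binomial variable with integer mean has that mean as a median
\citep{kaas}, so the conditioning event has probability at least $1/2$.

Build a corpus $Y$ of size $n$ as follows. Its first $a$ sources are
$X^a$. Marked positions receive independent draws from $\widehat p$.
Unmarked positions receive $X_{a+1},X_{a+2},\ldots$ in order. At most
$b-j$ positions are unmarked, so $Y$ is a function of $X^{n-j}$ and
independent randomness. Among such functions, $f_{n-j}$ is the best
approximation to $f_n(X^n)$ in $L^2$. By \eqref{eq:mart} and the triangle
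inequality,
\begin{equation}
 \sqrt{R_{n-j}-R_n}\le\bigl(\E\|f_n(X^n)-f_n(Y)\|^2\bigr)^{1/2}
 \le\sqrt{V_n}+\sqrt{\E Z(Y)},
\label{eq:triangle}
\end{equation}
where $Z(y)=\|f_n(y)-\bar f_n(\theta)\|^2\le4$.

\paragraph{Square-root law: change of measure.}
Condition on $(\theta,X^a)$. The last $b$ sources of the real corpus have
law $P=p_\theta^{\otimes b}$. The law of the last $b$ sources of $Y$ is at
most $2Q$, where
\[
 Q=\bigl((1-\epsilon)p_\theta+\epsilon\widehat p\bigr)^{\otimes b}.
\]
The factor two accounts for conditioning on the number of marks.

On the event in \eqref{eq:good}, let $u=d\widehat p/dp_\theta-1$. Under
$p_\theta$ it has mean zero and second moment at most $\xi$, and
$-1\le u\le B$. Since $e^x\le1+x+x^2$ for $x\le1$, \eqref{eq:params}
gives
\[
 \int(1+\epsilon u)^r\,dp_\theta\le\int e^{r\epsilon u}\,dp_\theta
 \le e^{r^2\epsilon^2\xi},\qquad
 \left\|\frac{dQ}{dP}\right\|_{L^r(P)}\le e^{br\epsilon^2\xi}\le e^{1/2}.
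\]
Write $z=\E_PZ$ and $z'=z+4n^{-2}$. H\"older's inequality and $Z\le4$
imply
\[
 \E_QZ\le e^{1/2}\,4^{1/r}z^{1-1/r}
 \le e^{1/2}(4/z')^{1/r}z'\le e^{5/2}z',
\]
because $(4/z')^{1/r}\le n^{2/r}=e^2$. The average of $z$ over
$(\theta,X^a)$ is $V_n$. The complement of the event in \eqref{eq:good}
contributes at most $4n^{-2}$. Hence
\[
 \E Z(Y)\le2e^{5/2}(V_n+4n^{-2})+4n^{-2}\le25(V_n+5n^{-2}).
\]
Substitution in \eqref{eq:triangle} yields
$R_{n-j}-R_n\le36(V_n+5n^{-2})=18D_n+180n^{-2}$. This proves
Theorem~\ref{thm:lower}.

\paragraph{Abrupt features.}
Let $W=f_n-f_k$, so that $h=\E[W\mid\theta]$ and $\E\|W\|^2=\Delta$. We
have
\[
 \E\|W-h\|^2\le2V_n+2V_k\le\varepsilon\Delta .
\]
Since $W$ is a function of $X^n$, this gives
$\rho_n(h)\le\varepsilon\Delta$. Orthogonality of $h$ and $W-h$ gives
$(1-\varepsilon)\Delta\le\E\|h\|^2\le\Delta$. Finally,
$\E[W\mid X^k]=0$ implies $\E\|\E[h\mid X^k]\|^2\le\varepsilon\Delta$.
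Subtracting this from $\E\|h\|^2$ proves Proposition~\ref{prop:abrupt}.

\section{Scaling Laws and Extremal Populations}
\label{app:range}

\subsection{Proof of Theorem~\ref{thm:range}(a)}

\paragraph{Upper bound.}
For fixed $\eta\in(0,1)$, take $k=\lfloor(1-\eta)n\rfloor$ in
Proposition~\ref{prop:upper}. Condition (i) gives
$\limsup D_n/R_n\le2((1-\eta)^{-\beta}-1)/\eta$. This tends to $2\beta$
as $\eta\to0$.

\paragraph{Estimating the source distribution.}
We use the confidence-boosting device of \citet{ny}. From
$\lfloor n/2\rfloor$ sources, form $t=\lceil16\log n\rceil$ disjoint
groups of the largest possible equal size. Apply the learner from
condition (ii) to each group. Project its output at each context onto the
probability simplex, which cannot increase its error.

Given $\theta$, the $t$ estimates are independent, with mean squared error
at most $v=n^{-\beta+o(1)}$ uniformly in $\theta$. Each is within
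$2\sqrt v$ of $F$ with probability at least $3/4$. By Hoeffding's
inequality, more than half are this close, except with probability
$e^{-t/8}\le n^{-2}$. Select an estimate $\widehat F$ that is within
$4\sqrt v$ of more than half of the estimates, or the first estimate if
none exists. Outside the exceptional event one exists, and it satisfies
$\|\widehat F-F\|\le6\sqrt v$.

Let $\widehat p$ draw $c$ from $\mu$ and $y$ from $\widehat F(c)$. Then
$\widehat p\le p_\theta/p_0$ and
$\chi^2(\widehat p\|p_\theta)\le\|\widehat F-F\|^2/p_0$. Thus
\eqref{eq:good} holds with $B=1/p_0$ and $\xi=36v/p_0$.

\paragraph{Summing over sizes.}
Theorem~\ref{thm:lower} now applies to all $n\in(N,2N]$ with a common
integer $j=N^{(1+\beta)/2-o(1)}$. Since $R_n$ is nonincreasing and
$j=o(N)$,
\[
 \sum_{n=N+1}^{2N}(R_{n-j}-R_n)\ge j(R_N-R_{2N-j})
 =j\bigl(1-2^{-\beta}+o(1)\bigr)R_N .
\]
For some $c>0$ and all large $N$, it follows that
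\[
 \overline D_N\ge cjN^{-1-\beta}-10N^{-2}=N^{-(1+\beta)/2-o(1)} .
\]

\subsection{Proof of Theorem~\ref{thm:range}(b)}

Below, $c_0$ and $C$ denote positive constants that may change between
lines.

\paragraph{Parity tasks.}
A task has a frequency $\nu$, a dimension $d$, and a secret $s$ uniform in
$\mathbb F_2^d$. A source selects the task with probability $\nu$. Its
context consists of the name of the task and a uniform
$x\in\mathbb F_2^d$. Its token is $\langle s,x\rangle$, flipped with
probability $1/4$. We use countably many tasks with independent secrets.
Any remaining frequency goes to one context with a fair-coin token. This
is a token model with $K=2$ and $p_0=1/4$.

The posterior factorizes over tasks. Translating the secrets, and changing
the tokens accordingly, shows that the Bayes predictor has the same risk
for every $\theta$. Condition (i) therefore implies condition (ii).

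For one task, let $w$ be the posterior probability vector of the secret.
Put $q(n)=\E\|w\|_2^2=\E\,w(s)$. The true token probabilities are
$\frac12\pm\frac14(-1)^{\langle s,x\rangle}$, and the characters
$(-1)^{\langle s,x\rangle}$ are orthonormal. The contributions of the task
to $R_n$ and $D_n$ are thus
\begin{equation}
 \frac\nu8\E\|w-e_s\|_2^2=\frac\nu8(1-q),\qquad
 \frac\nu4\bigl(q-\E\|\E[w\mid s]\|_2^2\bigr)\le\frac\nu4q(1-q).
\label{eq:task}
\end{equation}
Here $e_s$ is the point mass at $s$. The inequality keeps only coordinate
$s$ of $\E[w\mid s]$ and applies Jensen's inequality.

\paragraph{The threshold of one task.}
For a candidate secret $s'$, let $L(s')$ be the product, over the sources
from this task, of twice the probability that $s'$ assigns to the observed
token. Then $w(s)=L(s)/\sum_{s'}L(s')$. The variable $I_n=\log L(s)$ is a
sum of $n$ iid terms. Each equals $\log\frac32$ with probability $3\nu/4$,
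$\log\frac12$ with probability $\nu/4$, and zero otherwise. Hence
\[
 \E I_n=\lambda n\nu,\qquad\Var I_n\le n\nu,\qquad
 \lambda=\tfrac34\log\tfrac32+\tfrac14\log\tfrac12\in(0,1).
\]
The average $\bar L=2^{-d}\sum_{s'}L(s')$ is the density of the data
relative to fair-coin tokens on this task, so $\E[1/\bar L]=1$. Since
$w(s)=2^{-d}e^{I_n}/\bar L$, for every $t>0$ we have
\begin{equation}
 q\le\Pr\{I_n>d\log2-t\}+e^{-t}.
\label{eq:below}
\end{equation}
Next condition on $s$, the task names, and the flips, which together
determine $I_n$. For $s'\ne s$, the bits $\langle s+s',x\rangle$ are still
independent and fair, so $L(s')$ has conditional mean one. We also have
$1-w(s)\le\min\{1,e^{-I_n}\sum_{s'\ne s}L(s')\}$. Jensen's inequality
gives
\begin{equation}
 1-q\le\E\min\{1,2^de^{-I_n}\}\le\Pr\{I_n<d\log2+t\}+e^{-t}.
\label{eq:above}
\end{equation}

\paragraph{Large tasks.}
For $i\ge i_0$, put
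\[
 N_i=e^{\sqrt i},\quad\nu_i=N_i^{-\beta}-N_{i+1}^{-\beta},\quad
 m_i=\nu_iN_i,\quad d_i=\left\lceil\frac{\lambda m_i}{\log2}\right\rceil,
 \quad\omega_i=\frac{\log N_i}{\sqrt{m_i}} .
\]
Include one task with frequency $\nu_i$ and dimension $d_i$. We have
$\nu_i\asymp N_i^{-\beta}/\log N_i$, so
$\omega_i=N_i^{-(1-\beta)/2+o(1)}$. Take $i_0$ large enough that
$\sum_i\nu_i\le1/2$, $\omega_i\le1/2$, and $\lambda\omega_im_i\ge6$. We
claim that
\begin{equation}
 \bigl|q_i(n)-\mathbf 1\{n>N_i\}\bigr|\le Ce^{-c_0\log^2n}
 \qquad\text{whenever }|n-N_i|\ge\omega_iN_i .
\label{eq:step}
\end{equation}

If $n\le(1-\omega_i)N_i$, use \eqref{eq:below} with
$t=\lambda\omega_im_i/2$. The event requires $I_n$ to exceed its mean by
at least $t$, while $\Var I_n\le m_i$ and $t\le m_i$. Bernstein's
inequality gives
$q_i(n)\le Ce^{-c_0\omega_i^2m_i}=Ce^{-c_0\log^2N_i}$, and $N_i\ge n$.

If $n\ge(1+\omega_i)N_i$, put $\Gamma=\lambda\nu_i(n-N_i)$, so that
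$6\le\Gamma\le n\nu_i$. Use \eqref{eq:above} with $t=\Gamma/3$. The event
requires $I_n$ to fall below its mean by at least
$\Gamma-1-\Gamma/3\ge\Gamma/2$. Bernstein's inequality gives
\[
 1-q_i(n)\le C\exp\{-c_0\nu_i(n-N_i)^2/n\}.
\]
For $n\le2N_i$, the quantity $\nu_i(n-N_i)^2/n$ is at least
$\frac12\log^2N_i$. For $n>2N_i$, it is at least
$n\nu_i/4\ge(n/N_i)\log^2N_i$. Both bounds are at least a constant times
$\log^2n$, which proves \eqref{eq:step}.

Since $N_{i+1}/N_i\to1$, we have $\sum_{N_i\ge x}\nu_i\sim x^{-\beta}$.
Because $\omega_i\to0$, equations \eqref{eq:task} and \eqref{eq:step} show
that the large tasks contribute $(1+o(1))n^{-\beta}/8$ to $R_n$. Their
contribution to $D_n$ is at most
\begin{equation}
 \sum_i\nu_i\mathbf 1\{|n-N_i|<\omega_iN_i\}+Ce^{-c_0\log^2n}.
\label{eq:windows}
\end{equation}
For $n\in(N,2N]$, only tasks with $N/2\le N_i\le4N$ enter this sum. They
have total frequency $O(N^{-\beta})$, and each enters for a fraction at
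most $N^{-(1-\beta)/2+o(1)}$ of the sizes. The large tasks therefore
contribute at most $N^{-(1+\beta)/2+o(1)}$ to $\overline D_N$.

\paragraph{Small tasks.}
For each $i\ge i_1$, add $\lceil2^{(1-\delta)i}/i\rceil$ tasks with $d=1$
and frequency $2^{-i}$. Choose $i_1$ so that their total frequency is at
most $1/2$. Since $\frac34\sqrt{2/3}+\frac14\sqrt2<1$, the first bound in
\eqref{eq:above} gives
\[
 1-q\le\sqrt2\,\E e^{-I_n/2}\le\sqrt2\exp(-c_0n2^{-i}).
\]
Summing \eqref{eq:task} shows that these tasks contribute
$O(n^{-\delta}/\log n)$ to both $R_n$ and $D_n$.

For a matching lower bound, take $i$ with $2^{i-1}<n\le2^i$ and consider
one task of frequency $2^{-i}$. With probability bounded below, corpus A
has no source from this task and corpus B has exactly one, with $x=1$.
The two posteriors then differ by $1/4$ in each coordinate. The tasks at
this level therefore contribute at least $c_0n^{-\delta}/\log n$ to $D_n$.

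Adding the two families gives $R_n\sim n^{-\beta}/8$ because
$\delta\ge\beta$. It gives $\overline D_N=N^{-\delta+o(1)}$ because
$\delta\le(1+\beta)/2$. This proves Theorem~\ref{thm:range}(b).

\paragraph{The large tasks alone.}
Without the small tasks, \eqref{eq:windows} shows that $D_n$ is
superpolynomially small outside the windows. In the same model, consider
the learner that uses the posterior on tasks with $N_i\le n/2$ and
predicts a fair coin elsewhere. By \eqref{eq:task} and \eqref{eq:step},
its loss is $O(n^{-\beta})$ and its disagreement is at most
$Ce^{-c_0\log^2n}$ at every size. So a lower bound for all learners needs
an assumption beyond the scaling law.

\section{Proofs for Log-Concave Populations}
\label{app:convex}

The main step is to show that every learner $g$ of size $n$ satisfies
\begin{equation}
 \rho_k(\bar g)\le\frac{(1+\kappa)n}{2k}\,D(g).
\label{eq:key}
\end{equation}
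In words, the mean output of a reproducible learner can be estimated from
few sources. Both sides add over an orthonormal basis, so we may assume
that $g$ is scalar. Our regularity assumption makes likelihood ratios
bounded on compact sets of $\theta$. Hence $\bar g$ is $C^1$,
differentiation under the integral is valid, and $J$ is the Fisher
information of one source. Put $G(\theta)=(M+kJ)^{-1}$.

\paragraph{Posterior variance.}
The inequality of \citet[Theorem~4.1]{bl} states the following. If
$e^{-W}$ is a probability density on $\R^d$ with $W\in C^2$ and
$\nabla^2W\succ0$, then every $C^1$ function $h$ of finite variance
satisfies $\Var h\le\E[\nabla h^\top(\nabla^2W)^{-1}\nabla h]$. The
negative log posterior given $X^k$ has Hessian
$H=M+\sum_{i\le k}A(\theta,X_i)\succeq M$. Apply the inequality to each
posterior, average over the data, and then condition on $\theta$:
\begin{equation}
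 \rho_k(\bar g)\le
 \E\bigl[\nabla\bar g^\top\,\E[H^{-1}\mid\theta]\,\nabla\bar g\bigr].
\label{eq:bl}
\end{equation}

\paragraph{Inverse Hessian.}
Given $\theta$, the matrix
$S=H-G^{-1}=\sum_{i\le k}(A(\theta,X_i)-J)$ is a sum of independent
centered terms. Two applications of the resolvent identity give
\[
 H^{-1}=G-GSG+GSH^{-1}SG .
\]
The middle term has conditional mean zero. Since $H^{-1}\preceq M^{-1}$,
condition \eqref{eq:kappa} yields
\[
 \E[SH^{-1}S\mid\theta]\preceq\E[SM^{-1}S\mid\theta]
 \preceq\kappa kJ\preceq\kappa G^{-1}.
\]
Therefore
\begin{equation}
 \E[H^{-1}\mid\theta]\preceq(1+\kappa)G .
\label{eq:inverse}
\end{equation}

\paragraph{Variance of the learner.}
Given $\theta$, the derivative $u^\top\nabla\bar g$ is the covariance of
$g$ with the score of $X^n$ in direction $u$. Cauchy--Schwarz gives the
Cram\'er--Rao bound
\[
 (u^\top\nabla\bar g)^2\le n\,u^\top Ju\,\Var(g\mid\theta).
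\]
Take $u=G\nabla\bar g$ and use $kJ\preceq G^{-1}$ to obtain
\[
 \nabla\bar g^\top G\nabla\bar g\le\frac nk\Var(g\mid\theta).
\]
Combining this with \eqref{eq:bl} and \eqref{eq:inverse} proves
\eqref{eq:key}.

\paragraph{Proof of Theorem~\ref{thm:convex}.}
The seminorm property gives
$\sqrt{R_k}\le\sqrt{\rho_k(F-\bar g)}+\sqrt{\rho_k(\bar g)}$. We also have
$\rho_k(F-\bar g)\le\E\|F-\bar g\|^2\le\cL(g)$. Now \eqref{eq:key} gives
\eqref{eq:tradeoff}. For a shared seed or side information, apply
\eqref{eq:tradeoff} conditionally and then use Minkowski's inequality.

For the Bayes predictor, $f_k$ is the best approximation to $f_n$ by a
function of $X^k$. Comparing it with $\E[\bar f_n\mid X^k]$ gives
\[
 R_k-R_n\le2V_n+2\rho_k(\bar f_n)
 \le\Bigl(1+\frac{(1+\kappa)n}k\Bigr)D_n .
\]
At $k=n/2$ this is the lower bound in \eqref{eq:twosided}. The upper
bound is Proposition~\ref{prop:upper}.

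\paragraph{Proof of Corollary~\ref{cor:size}.}
Let $k'=\lfloor k/\Lambda\rfloor\ge k/(2\Lambda)$. Then
$R_{k'}\ge c_1\Lambda^\beta k^{-\beta}\ge4R_k$. If $\cL(g)\le R_k$,
inequality \eqref{eq:tradeoff} at $k'$ gives
$D(g)\ge2k'R_k/((1+\kappa)n)$, which proves the lower bound.

For the upper bound, let $g$ average $f_k$ over all subsets of size $k$.
Given $\theta$, it is a U-statistic with mean $\bar f_k$. Its variance is
at most $k/n$ times that of its kernel $f_k$ \citep{hoeffding}. Hence
$\cL(g)\le R_k$ and $D(g)\le(k/n)D_k\le2kR_k/n$.

\paragraph{The examples in Table~\ref{tab:kappa}.}
Consider finitely many Dirichlet rows, with all $p_a>0$. Parameterize row
$b$ by logits $\theta_b\in\R^{K-1}$, set the last logit to zero, and let
$\psi$ be the log normalizer. Including the Jacobian, the prior density of
a row $\pi$ is proportional to $\prod_a\pi_a^{\alpha p_a}$. The matrices
$M$ and $A$ are then block diagonal, with blocks
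\[
 M_b=\alpha\nabla^2\psi(\theta_b),\qquad
 A_b=N_b(x)\nabla^2\psi(\theta_b).
\]
Here $N_b(x)\le\ell$ counts the uses of context $b$ in source $x$, and the
initial context has a fixed law. Condition \eqref{eq:kappa} reads
$\Var(N_b\mid\theta)\le\kappa\alpha\,\E[N_b\mid\theta]$. It holds with
$\kappa=\ell/\alpha$, and $\ell=1$ gives the first row of the table.

For the softmax model, token $y$ has logit
$\langle\theta_y,\varphi(c)\rangle$, where $c$ is the preceding text and
$\|\varphi(c)\|\le1$. A token with conditional law $\pi$ adds
$(\operatorname{diag}\pi-\pi\pi^\top)\otimes\varphi\varphi^\top$ to $A$.
This matrix is positive semidefinite with norm at most $1/2$. Thus
$0\preceq A\preceq(\ell/2)I$, and the left side of \eqref{eq:kappa} is at
most $\sigma^2\E[A^2\mid\theta]\preceq(\sigma^2\ell/2)J$.

\end{document}
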